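# A Short Proof of the Oracle Inequality for Model Selection in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider BErMin, the algorithm of Farahmand and Szepesvári for selecting an action-value function with a small Bellman error from offline data. We give a short proof of its oracle inequality that cites no concentration inequality and no model selection theorem. Dependence in the data is handled by showing that an exponential moment hardly depends on the initial state. We recover the stated constants when the tuning parameter satisfies $a\le 0.88$, show that the stated leading factor is false when $a\ge 0.89$, and give a factor that is valid for every $0<a<1$.

**Key words** Reinforcement learning, model selection, oracle inequality, Bellman error, Markov chains, Chernoff bounds

## 1 Introduction

Tuning an offline reinforcement learning method produces a list of action-value functions, one of which must be chosen without further interaction with the environment. The Bellman error is a natural criterion, but its obvious empirical estimate is biased. In the manuscript *Model Selection in Reinforcement Learning*, cited below as FS, Farahmand and Szepesvári address this with an algorithm called BErMin. Their main result (Theorem 2 of FS) bounds the Bellman error of the selected function by a constant multiple of the best penalized error in the list, plus a remainder of order $1/n$.

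Their proof has three layers. It starts from the Talagrand-type inequality of Samson (2000) for dependent variables. This is converted into noncentral tail bounds. These are then fed to an abstract model selection theorem, which is applied twice. Most of the difficulty lies in the first layer, because a remainder of order $1/n$ requires deviation bounds that scale with the mean.

The goal of this paper is to prove the result directly from the definitions.

### 1.1 Results

Let $h(x)$ be an exponential moment of a sum of bounded nonnegative terms along a Markov chain started at $x$. A telescoping identity shows that, for a small exponent, $h$ is constant up to a factor close to one, however long the sum is. The textbook proof of the Chernoff bound for independent variables then goes through (Theorem 1). The oracle inequality follows by a union bound and one chain of inequalities (Theorem 2).

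One constant in FS needs a correction. Their bound has the leading factor $4(1-a^2)$, where $0<a<1$ is a parameter of the algorithm. A one-state example shows that it is false for $a\ge0.89$ (Proposition 1). We prove the bound exactly as stated for $a\le0.88$. For larger $a$ we prove it with the leading factor held at its value for $a=0.88$ and everything else unchanged. In the interval $0.88<a<0.89$ our factor exceeds the stated one by less than 9%, and we do not determine where in this interval the stated one ceases to hold.

Sections 2–4 describe the setting and the algorithm. Section 5 contains the proofs, and Section 6 compares them with earlier work.

## 2 Background

This section fixes the notation, which mostly follows FS. All functions are assumed measurable.

### 2.1 Markov Decision Processes and Offline Data

Consider a Markov Decision Process (MDP) with a measurable state space $\mathcal X$, a finite action set $\mathcal A$ and a discount factor $\gamma$. A state-action pair $z$ generates a reward and a next state $(R,Y)\sim P(\cdot|z)$. The Bellman optimality operator is
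$$(T^*Q)(z)=\mathbb E\Big[R+\gamma\max_{a'}Q(Y,a')\Big].$$

The data are transitions $(X_i,A_i,R_i,Y_i)$, with $A_i$ drawn from a fixed policy $\pi_b(\cdot|X_i)$. Under the *standard offline sampling assumption*, the states have a common law $\nu_{\mathcal X}$, and the transitions are either independent or form a trajectory, $X_{i+1}=Y_i$. We write $\nu$ for the law of $(X_i,A_i)$ and $\|\cdot\|_\nu$ for the $L^2(\nu)$-norm.

In both cases $(X_i)$ is a Markov chain with invariant law $\nu_{\mathcal X}$. Let $\mathcal P$ be its kernel, and let $\mathbb P_x$ and $\mathbb E_x$ refer to the state-action process started at $X_1=x$. Given $X_i$ and the earlier pairs, the process from time $i$ onwards has law $\mathbb P_{X_i}$.

### 2.2 The Forgetting Time

Set $d_0=1$ and, for $j\ge1$,
$$d_j=\sup_{x,y\in\mathcal X}\ \sup_{E\subset\mathcal X}\big|\mathcal P^j(E|x)-\mathcal P^j(E|y)\big| .$$

**Definition 1 (Forgetting time; Definition 7 of FS)** *Let $\Gamma_n$ be the upper-triangular $n\times n$ matrix with entries $\sqrt{d_{j-i}}$ for $i\le j$. The forgetting time is $\tau=\sup_n\|\Gamma_n\|^2$, where $\|\cdot\|$ is the Euclidean operator norm.*

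The first row of $\Gamma_n$ has squared length $d_0+\dots+d_{n-1}$. Hence
$$1\le\sum_{j\ge0}d_j\le\tau. \tag{1}$$
We use nothing else about $\tau$. In particular, normalizing total variation to be twice as large changes nothing below.

Write $\operatorname{osc}g=\sup g-\inf g$. Integrating over the level sets of $g$ gives
$$\operatorname{osc}(\mathcal P^jg)\le d_j\sup g\qquad\text{for bounded }g\ge0. \tag{2}$$

## 3 Problem Definition

We are given a finite or infinite list of action-value functions $Q_1,Q_2,\dots$, with unknown Bellman errors
$$\mathrm{BE}_k=\|Q_k-T^*Q_k\|_\nu^2 .$$
The task is to choose from the data an index $\hat k$ for which $\mathrm{BE}_{\hat k}$ is nearly minimal.

## 4 Algorithm

BErMin estimates each $T^*Q_k$ by regression. It charges a candidate for its distance to this estimate, for the uncertainty of the estimate, and for its position in the list. Given $0<a<1$ and a bound $B$ on the functions involved, put
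$$w=\frac1{(1-a)^2},\qquad K=4B^2(1+w),\qquad C_k=\frac{20K\tau\ln k}{3a(1-a)n}.$$

**Algorithm 1** BErMin (Farahmand and Szepesvári)

1. Split the data into $\mathcal D'$ and $\mathcal D''$, where $\mathcal D''$ has $n$ transitions.
2. For each $k$, regress $R_i+\gamma\max_{a'}Q_k(Y_i,a')$ on $(X_i,A_i)$ using $\mathcal D'$. This gives an estimate $\tilde Q_k$ of $T^*Q_k$ and an error bound $\bar b_k$.
3. Let $e_k$ be the average of $(Q_k-\tilde Q_k)^2$ over the state-action pairs of $\mathcal D''$.
4. Return $\hat k\in\operatorname{argmin}_k\,[\,we_k+\bar b_k+C_k\,]$.

## 5 Theoretical Analysis

We begin with a multiplicative Chernoff bound that holds from every initial state.

**Theorem 1 (Chernoff Bound)** *Let $\tau<\infty$, $f:\mathcal X\times\mathcal A\to[0,1]$, $f_i=f(X_i,A_i)$ and $\mu=\int f\,d\nu$. Let $0<\varepsilon<2/3$ and $c=1-3\varepsilon/2$. For every $x\in\mathcal X$, $n\ge1$ and $t>0$, each of the inequalities*
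$$c\mu\le\frac1n\sum_{i=1}^nf_i+\frac{\tau t}{\varepsilon n},\qquad\qquad\frac1n\sum_{i=1}^nf_i\le\frac\mu c+\frac{\tau t}{\varepsilon n}$$
*fails with $\mathbb P_x$-probability at most $e^{-t}/c$.*

*Proof* Let $\lambda=\varepsilon/\tau\le\varepsilon$ and $s\in\{\lambda,-\lambda\}$. Define $h_m(x)=\mathbb E_x\,e^{s(f_1+\dots+f_m)}$, with $h_0=1$. We first show that
$$\inf h_m\ge(1-\varepsilon)\sup h_m\qquad\text{for all }m\ge0. \tag{3}$$

Replacing $(s,f)$ by $(-s,1-f)$ multiplies $h_m$ by a constant, so it suffices to prove (3) for $s=\lambda$. For $1\le\ell\le m$, the Markov property gives
$$g_\ell(x):=(h_\ell-\mathcal Ph_{\ell-1})(x)=\mathbb E_x\big[(1-e^{-\lambda f_1})\,e^{\lambda(f_1+\dots+f_\ell)}\big].$$
Thus $0\le g_\ell\le\lambda h_\ell\le\lambda h_m$. Telescoping gives $h_m=1+\sum_{\ell=1}^m\mathcal P^{m-\ell}g_\ell$. By (2) and (1),
$$\operatorname{osc}h_m\le\lambda\sup h_m\sum_{\ell=1}^md_{m-\ell}\le\varepsilon\sup h_m ,$$
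which is (3).

Now let $s$ have either sign, and put $H_m=\int h_m\,d\nu_{\mathcal X}$. By (3),
$$(1-\varepsilon)H_m\le h_m\le H_m/(1-\varepsilon). \tag{4}$$
Start the process from $\nu_{\mathcal X}$. Then $X_2\sim\nu_{\mathcal X}$ as well, so
$$H_{m+1}-H_m=\mathbb E\big[(e^{sf_1}-1)\,h_m(X_2)\big].$$
The factor $e^{sf_1}-1$ has constant sign, so we may apply (4) inside the expectation. For $0\le v\le\varepsilon$ we have $1-e^{-v}\ge(1-\varepsilon/2)v$ and $e^v-1\le v/(1-\varepsilon/2)$. Since $(1-\varepsilon)(1-\varepsilon/2)\ge c$, we obtain
$$H_{m+1}\le(1-c\lambda\mu)H_m\quad\text{if }s=-\lambda,\qquad H_{m+1}\le(1+\lambda\mu/c)H_m\quad\text{if }s=\lambda .$$
Iterating from $H_0=1$ and using (4) once more gives $h_n(x)\le e^{-cn\lambda\mu}/c$ in the first case and $h_n(x)\le e^{n\lambda\mu/c}/c$ in the second. Markov's inequality yields the two claims. □

### 5.1 Proof of the Main Result

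Fix $0<\delta<1$. We work under the following conditions.

**Assumption 1**

1. *The standard offline sampling assumption holds and $\tau<\infty$. Given $\mathcal D'$, the pairs of $\mathcal D''$ are $n$ consecutive steps of the sampling process, from an initial law that may depend on $\mathcal D'$.*
2. *The $Q_k$ are deterministic, the $\tilde Q_k$ and $\bar b_k$ are determined by $\mathcal D'$, and $|Q_k|,|\tilde Q_k|\le B$ for a constant $B>0$.*
3. *With probability at least $1-\delta/3$, we have $\|\tilde Q_k-T^*Q_k\|_\nu^2\le\bar b_k$ for all $k$.*

*Remark 1* FS do not specify the split, but their proof treats $\mathcal D''$ as a stationary chain given $\mathcal D'$. The first condition asks for less. It covers independent parts as well as the first and second halves of one trajectory. FS also assume $|T^*Q_k|\le B$ and $\bar b_k\le4B^2$, which we do not need.

**Theorem 2 (Oracle Inequality for BErMin)** *Let Assumption 1 hold, let $0<a<1$, and put $\bar a=\min\{a,0.88\}$. With probability at least $1-\delta$,*
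$$\|Q_{\hat k}-T^*Q_{\hat k}\|_\nu^2\le4(1-\bar a^2)\min_{k\ge1}\left\{\frac{2\|Q_k-T^*Q_k\|_\nu^2}{(1-a)^2}+\frac{3\bar b_k}{(1-a)^2}+2C_k\right\}+34K\tau\frac{\ln(6.3/\delta)}{an}.$$

Theorem 2 of FS is this inequality with $a$ in place of $\bar a$.

*Proof* Condition on a value of $\mathcal D'$ for which the bounds in Assumption 1(3) hold. Put
$$\mu_k=\|Q_k-\tilde Q_k\|_\nu^2,\qquad r=\frac{4B^2w\tau}{n},\qquad L=\ln\frac{6.3}{\delta}.$$
Let $U$ be the minimum in the statement, and let $j$ be the first index attaining it. This index is determined by $\mathcal D'$. Both $j$ and $\hat k$ exist because $C_k\to\infty$.

Apply Theorem 1 to $f=(Q_k-\tilde Q_k)^2/(4B^2)$. Use its first inequality for every $k$, with $\varepsilon=1/4$ and $t=L+C_k/(4r)$. Use its second for $k=j$, with $\varepsilon=1/30$ and $t=L$. This gives
$$\tfrac58w\mu_k\le we_k+C_k+4rL\quad(k\ge1),\qquad\quad we_j\le\tfrac{20}{19}w\mu_j+30rL. \tag{5}$$
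Since $a(1-a)\le1/4$, we have $C_k\ge8r\ln k$. Hence (5) fails with conditional probability at most
$$\Big(\frac85\sum_{k\ge1}\frac1{k^2}+\frac{20}{19}\Big)\frac{\delta}{6.3}<\frac{2\delta}3 .$$
It therefore suffices to deduce the claim from (5).

For $p,q>0$, the triangle and Cauchy–Schwarz inequalities give $\|g+g'\|_\nu^2\le(\frac1p+\frac1q)(p\|g\|_\nu^2+q\|g'\|_\nu^2)$. Taking $(p,q)=(\frac58w,1)$ and $(p,q)=(2,3)$, we get for all $k$
$$\mathrm{BE}_k\le\big(1+\tfrac8{5w}\big)\big(\tfrac58w\mu_k+\bar b_k\big),\qquad\quad\mu_k\le\tfrac56\big(2\,\mathrm{BE}_k+3\bar b_k\big). \tag{6}$$
Now
$$\begin{aligned}
\tfrac58w\mu_{\hat k}+\bar b_{\hat k}
&\le we_{\hat k}+\bar b_{\hat k}+C_{\hat k}+4rL&&\text{by (5)}\\
&\le we_j+\bar b_j+C_j+4rL&&\text{by the choice of }\hat k\\
&\le\tfrac{20}{19}w\mu_j+\bar b_j+C_j+34rL&&\text{by (5)}\\
&\le\big(\tfrac{50}{57}+\tfrac1{3w}\big)U+34rL&&\text{by (6) and }\bar b_j\le U/(3w).
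\end{aligned}$$
By the first inequality of (6),
$$\mathrm{BE}_{\hat k}\le\rho(a)\,U+34\big(1+\tfrac8{5w}\big)rL,\qquad\rho(a)=\Big(1+\tfrac85(1-a)^2\Big)\Big(\tfrac{50}{57}+\tfrac13(1-a)^2\Big).$$

It remains to compare constants. From $(1-a)w\ge1$ we get $a(w+\frac85)\le w+1$, that is, $(1+\frac8{5w})r\le K\tau/(an)$. The function $\rho$ is convex and decreasing on $[0,1]$, with
$$\rho(0)<4,\qquad\rho(0.88)<1.02304\cdot0.882<0.9024=4(1-0.88^2).$$
So $\rho$ lies below the concave function $4(1-a^2)$ on $[0,0.88]$, and below $0.9024$ on $[0.88,1]$. Thus $\rho(a)\le4(1-\bar a^2)$. □

*Remark 2* The proof uses no property of $T^*$, so it also covers policy evaluation. It allows other deterministic penalties $C_k\ge0$ too, provided that $S=\sum_ke^{-C_k/(4r)}$ is finite. One only replaces $\ln(6.3/\delta)$ by $\ln(6.3\max\{S,1\}/\delta)$.

*Remark 3* Testing $\Gamma_n$ on the all-ones vector gives $\|\Gamma_n\|\ge\sum_{j<n}(1-j/n)\sqrt{d_j}$. Letting $n\to\infty$ shows that $\sum_jd_j\le\sqrt\tau$. Since only (1) was used, Theorem 2 remains true with $\sqrt\tau$ in place of $\tau$ in both the penalties and the remainder.

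### 5.2 The Leading Factor

The factor $4(1-a^2)$ tends to zero as $a\to1$. The next result shows that no valid factor can do so.

**Proposition 1** *Fix $a,\delta\in(0,1)$. Theorem 2 becomes false if its leading factor is replaced by a number below $5/6$, even under the additional assumptions of FS. In particular, the factor $4(1-a^2)$ is not valid for $a\ge0.89$.*

*Proof* Take one state, one action, zero reward and $\gamma=1/2$. Then $\tau=1$, action-value functions are numbers, and $T^*Q=Q/2$. Let $B=10\sqrt w$ and
$$(Q_1,\tilde Q_1,\bar b_1)=(6,1,4),\qquad(Q_k,\tilde Q_k,\bar b_k)=(B,B,25w)\quad(k\ge2).$$
We have $(\tilde Q_k-T^*Q_k)^2=\bar b_k\le4B^2$ for every $k$, and all the assumptions hold.

The first candidate has score $25w+4$, and candidate $k\ge2$ has score $25w+C_k$. For large $n$, therefore, $\hat k=2$ and $\mathrm{BE}_{\hat k}=25w$. Since $\mathrm{BE}_1=9$, the minimum in the bound is at most $30w$, while the remainder tends to zero. Hence the leading factor must be at least $5/6$. Finally, $4(1-0.89^2)=0.8316<5/6$. □

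*Remark 4* The step of FS that fails here bounds $\|\tilde Q_{\hat k}-T^*Q_{\hat k}\|_\nu^2$ by $\mu_{\hat k}+(1-a)\bar b_{\hat k}$. Their application to adaptivity leaves its constants unspecified, so the correction does not affect it. We recall that the journal version (Farahmand and Szepesvári, 2011) has the larger factor $4(1+a)$ and general penalties. We have not checked this against its text, and we claim no priority for either change.

## 6 Discussion

The only earlier proof of the BErMin inequality that we know is that of its authors. Later work studies other selection rules. Zitovsky et al. (2023) analyze a related regression-based rule in the limit of infinite data. Lee et al. (2022) and van der Laan et al. (2026) prove oracle inequalities for nested classes and for pairwise tournaments, respectively.

One could try to simplify FS by substituting a newer inequality for Samson's, and bounds of the same type as Theorem 1 are known. Chung et al. (2012) prove one for finite chains. They subsample the chain, turn its mixing time into a spectral bound by means of the time reversal, and solve a two-component recursion in $L^2$. Their prefactor depends on the initial law. Saks et al. (2026) give another route for finite chains, through product moments. The closest statement to ours is Theorem 4.1 of Garnier et al. (2022), which holds conditionally on a training sample. It rests on the spectral Bernstein inequality of Paulin (2015) and a burn-in argument.

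Other approaches use operator perturbation (Kloeckner, 2017) or an iterated Poincaré inequality (Huang and Li, 2024). Kachaiev (2026) gives a short proof of Hoeffding's inequality under a spectral gap, but Hoeffding's inequality would leave a remainder of order $n^{-1/2}$ here.

The proof of Theorem 1 works directly with the total variation coefficients that define $\tau$. It needs no spectral estimate, coupling, blocking or burn-in. It also covers two points that FS pass over. The summands depend on actions although $\tau$ describes only the states, and the second half of a trajectory need not be stationary given the first.

Several ingredients are borrowed. The union bound and the comparison of scores in Theorem 2 are the usual argument of complexity regularization (Barron, 1991; Bartlett et al., 2002), on which FS also build. Ratio bounds like (3) are standard for Feynman–Kac semigroups, where they are typically derived from pointwise comparability of the transition probabilities (Del Moral, 2004). The telescoping identity is the discrete Duhamel formula, and bounding its terms by a small multiple of $\sup h_m$ is in the spirit of Khas'minskii's lemma (see Fitzsimmons and Pitman, 1999). Our contribution is the short derivation of (3) from (1), for both signs of the exponent, and its use in place of the concentration machinery of FS.

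## 7 Conclusion

The guarantee for BErMin follows from a comparison of exponential moments across initial states, a scalar recursion and a union bound. The argument gives the constants of FS for $a\le0.88$ and a corrected leading factor for larger $a$, where a correction is unavoidable from $a=0.89$ on. It relies on the chain forgetting its initial state uniformly. Whether an equally short proof exists under a drift condition is left for future work.

## References

Barron, A. R.: 1991, 'Complexity regularization with application to artificial neural networks'. In: G. Roussas (ed.): *Nonparametric Functional Estimation and Related Topics*. Kluwer, pp. 561–576.

Bartlett, P. L., S. Boucheron, and G. Lugosi: 2002, 'Model selection and error estimation'. *Machine Learning* **48**, 85–113.

Chung, K.-M., H. Lam, Z. Liu, and M. Mitzenmacher: 2012, 'Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified'. arXiv:1201.0559.

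Del Moral, P.: 2004, *Feynman-Kac Formulae*. Springer.

Farahmand, A.-m. and C. Szepesvári (FS): 'Model selection in reinforcement learning'. Manuscript, University of Alberta. All statement numbers attributed to FS refer to this version.

Farahmand, A.-m. and C. Szepesvári: 2011, 'Model selection in reinforcement learning'. *Machine Learning* **85**, 299–332.

Fitzsimmons, P. J. and J. Pitman: 1999, 'Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process'. *Stochastic Processes and their Applications* **79**, 117–134.

Garnier, R., R. Langhendries, and J. Rynkiewicz: 2022, 'Hold-out estimates of prediction models for Markov processes'. arXiv:2204.05587.

Huang, D. and X. Li: 2024, 'Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof'. arXiv:2408.04930.

Kachaiev, O.: 2026, 'A short operator proof of Hoeffding inequalities for Markov chains'. arXiv:2609.23098.

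Kloeckner, B.: 2017, 'Effective limit theorems for Markov chains with a spectral gap'. arXiv:1703.09623.

Lee, J. N., G. Tucker, O. Nachum, B. Dai, and E. Brunskill: 2022, 'Oracle inequalities for model selection in offline reinforcement learning'. In: *Advances in Neural Information Processing Systems 35*.

Paulin, D.: 2015, 'Concentration inequalities for Markov chains by Marton couplings and spectral methods'. *Electronic Journal of Probability* **20**. arXiv:1212.2015.

Saks, M., A. Srinivasan, and R. Valieva: 2026, 'Concentration from product moments via an additional element of randomness'. arXiv:2608.04125.

Samson, P.-M.: 2000, 'Concentration of measure inequalities for Markov chains and Φ-mixing processes'. *The Annals of Probability* **28**, 416–461.

van der Laan, L., V. Syrgkanis, and N. Kallus: 2026, 'Model selection for off-policy evaluation via Bellman tournaments'. arXiv:2610.35748.

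Zitovsky, J. P., D. de Marchi, R. Agarwal, and M. R. Kosorok: 2023, 'Revisiting Bellman errors for offline model selection'. In: *International Conference on Machine Learning*. arXiv:2302.00141.
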